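# The Polyak Stepsize from a Random Start: Exact Neighbourhoods and Convergence with a Wrong Optimal Value

Claude

*Autonomous unpublished manuscript*

## Abstract

When the optimal value is underestimated, the Polyak stepsize is only guaranteed to reach a neighbourhood of the solution. Orabona and D'Orazio showed that the minimizer is then unstable and that the iterates can cycle, but a random initialization reaches their cycle with probability zero. We ask how much of the failure survives a random start on smooth strongly convex functions with condition number $\kappa$.

For the best iterate we find a phase transition. In one dimension we compute the neighbourhood exactly: *it vanishes if and only if $\kappa\le 2$*, however wrong the estimate is. In higher dimensions its relative size is of order $\min\{1,(\kappa-1)^2\}$. For $\kappa\ge4$ it is exactly $\sqrt\kappa/(\sqrt\kappa+2)$ in every dimension.

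The last iterate almost surely fails to converge for all but countably many underestimates. However, in every dimension $d\ge2$ there are a function and a wrong optimal value for which *almost every initialization reaches the exact minimizer in finitely many steps*.

## 1 Introduction

The Polyak stepsize [14] requires the optimal value $f^\star$ of the objective $f$, and often only a lower bound $c<f^\star$ is available. With $h=f-c$, the method becomes

$$
x_{t+1}=T(x_t),\qquad T(x)=x-\frac{h(x)}{\|\nabla h(x)\|^2}\nabla h(x),\qquad T(x^\star)=x^\star . \tag{1}
$$

The error of the estimate is $h^\star=\min h>0$. Polyak proved that the suboptimality of the best iterate is asymptotically at most $h^\star$.

Orabona and D'Orazio [12] view (1) as gradient descent on the surrogate $h^2/2$, and show that a positive minimum changes the dynamics. The minimizer becomes repelling. On $h(x)=x^2+1$ there is a cycle of length three, along which the best iterate does not converge. On one-dimensional quadratics, the last iterate converges only from a null set. They observe that this last result extends to any $T$ with the Lusin $(N^{-1})$ property, meaning that preimages of null sets are null [12, Propositions 1–3 and Remark 5].

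Their cycle, however, is atypical. For $x^2+1$ we have $T(\cot\theta)=\cot2\theta$, so almost every orbit is dense and its best iterate *does* converge. This raises the question: *How much of the failure of the Polyak stepsize survives a random initialization?*

**Contributions.** The table gives the largest possible limiting suboptimality of the best iterate, in units of $h^\star$, over $C^3$ functions with condition number at most $\kappa$ (Theorems 1–3). Polyak's bound is $1$ in every cell.

| Initialization | $1\le\kappa\le2$ | $2<\kappa<4$ | $\kappa\ge4$ |
|---|---|---|---|
| Worst, any $d$ | $\frac{\sqrt\kappa}{\sqrt\kappa+2}$ | $\frac{\sqrt\kappa}{\sqrt\kappa+2}$ | $\frac{\sqrt\kappa}{\sqrt\kappa+2}$ |
| Random, $d=1$ | $0$ | $\frac{3\kappa-4}{5\kappa-4}$ | $\frac{\sqrt\kappa}{\sqrt\kappa+2}$ |
| Random, $d\ge2$ | $\Theta((\kappa-1)^2)$ | between the two entries above | $\frac{\sqrt\kappa}{\sqrt\kappa+2}$ |

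We also determine how far the last-iterate result of [12] extends. It holds for every smooth strongly convex function outside a countable set of levels $c$, which is empty if $d=1$ or $f$ is analytic (Theorem 4). For $d\ge2$ exceptional levels exist, and the probability of convergence at such a level can be one (Theorem 5).

## 2 Related Work

**Inexact optimal values.** Hazan and Kakade [5] handle a lower bound by refining it between restarts. Neighbourhoods of convergence also appear in the stochastic variants [9, 13]. We study the unmodified iteration, for which the closest results are those of [14] and [12].

**Worst-case and typical trajectories.** With the exact optimal value, He et al. [6] prove that the known rates are tight, and that their worst-case trajectory is unstable. Attracting cycles are a familiar way to certify robust failure, for example for the heavy-ball method [8].

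**Newton's method.** For $d=1$, (1) is Newton's method on an equation without real roots. Bauschke et al. [1] note this connection, the formula $T'=hh''/h'^2$, and the classical chaos for $x^2+1$ (see also [4]). Hurley [7] finds periodic attractors of Newton's method near parameters where real roots disappear. We are not aware of a previous threshold in terms of the condition number.

**Techniques.** Our measure estimates use the classical bounded distortion argument [2]. Theorem 4 is analogous to the fact that gradient descent has the Lusin property for almost all stepsizes, used by Mușat and Boumal [10]. The construction in Theorem 5 borrows the duality of optimal transport with logarithmic cost, known from reflector design [15].

## 3 Definitions and Notation

Norms are Euclidean or operator norms, and "almost every" refers to Lebesgue measure. Smooth means $L$-smooth for some $L$. We write $x^{(i)}$ for coordinates, $e_i$ for the standard basis, $\Delta=h-h^\star$, and

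$$q(x)=\tfrac12(1+\|x\|^2).$$

The map (1) for $h=q$ is denoted by $T_q$.

**Definition 1.** Let $\mathcal H_d(\kappa)$ be the set of $C^3$ functions on $\mathbb R^d$ with $h^\star>0$ and $\mu I\preceq\nabla^2h\preceq\kappa\mu I$ for some $\mu>0$. The *gap* of an orbit is $\mathrm{gap}(h,x_1)=\inf_t\Delta(x_t)/h^\star$. The worst-case and random-start neighbourhoods are

$$
W_d(\kappa)=\sup_{h\in\mathcal H_d(\kappa)}\ \sup_{x_1}\ \mathrm{gap}(h,x_1),\qquad
N_d(\kappa)=\sup_{h\in\mathcal H_d(\kappa)}\ \operatorname*{ess\,sup}_{x_1}\ \mathrm{gap}(h,x_1).
$$

A cycle is *attracting* if the derivative of its return map has spectral radius below one. Orbits that start near such a cycle stay near it, so its gap is a lower bound on $N_d$.

Translating $h$, or replacing it by $a\,h(b\,\cdot)$ with $a,b>0$, only translates or dilates the orbits. So in proofs we take $x^\star=0$ and $\mu=1$, and we may give $h^\star$ any positive value. At $x\ne0$ we write

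$$
g=\nabla h(x),\quad u=\frac g{\|g\|},\quad \eta=\frac{h(x)}{\|g\|^2},\quad P=I-uu^\top,\quad R=I-2uu^\top .
$$

**Lemma 1.** *Let $h>0$ be differentiable at $x$. If $h$ and a cone $a\|\cdot-y\|$ have the same value and gradient at $x$, then $T(x)=y$. Moreover, wherever $\nabla h$ is nonzero and differentiable,*

$$DT=R\,(P-\eta\nabla^2h). \tag{2}$$

*Proof.* The map (1) depends only on the value and gradient, and it sends each point to the apex of a cone. For (2), use $\nabla\eta=(g-2\eta\nabla^2h\,g)/\|g\|^2$ to get $DT=I-\eta\nabla^2h-g\nabla\eta^\top=P-\eta R\nabla^2h$, and note that $RP=P$. ∎

## 4 The Neighbourhood of Convergence Has a Phase Transition

### 4.1 Worst Initialization

We first sharpen Polyak's bound.

**Theorem 1 (Exact worst-case neighbourhood).** *Let $h>0$ be $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu$. For every $x_1$ and $n$,*

$$
\min_{t\le n}\Delta(x_t)\le\frac{\sqrt\kappa}{\sqrt\kappa+2}\left(h^\star+\frac{2L\|x_1-x^\star\|^2}{n}\right).
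$$

*Moreover, $W_d(\kappa)=\sqrt\kappa/(\sqrt\kappa+2)$ for all $d$ and $\kappa\ge1$.*

Both directions involve the function

$$
\beta(m)=\frac{2\kappa-m-\kappa/m}{2(\kappa-1)},\qquad \max_{m>0}\beta(m)=\beta(\sqrt\kappa)=\frac{\sqrt\kappa}{\sqrt\kappa+1}.
$$

**Lemma 2 (Two-cycles).** *For $1<m<\kappa$, there are functions in $\mathcal H_d(\kappa)$ having a two-cycle with gap arbitrarily close to $\beta(m)/(2-\beta(m))$. The cycle is attracting if $m>2$.*

*Proof.* Let $k$ be even, with $k(0)=0$, $k''(s)=\kappa$ for $|s|\le(m-1)/(\kappa-1)$, and $k''(s)=1$ otherwise. Then $k'(1)=m$ and $k(1)=m\beta(m)$. Mollify $k''$ with a narrow even kernel. This preserves $k'(1)$ and $k''(1)$, and changes $k(1)$ arbitrarily little. Set

$$h(x)=2m-k(1)+k(x^{(1)})+\tfrac12\textstyle\sum_{i\ge2}(x^{(i)})^2 .$$

At $\pm e_1$ we have $\eta=2/m$, so $T(\pm e_1)=\mp e_1$. The gap is $k(1)/(2m-k(1))$. By (2), $DT(\pm e_1)=\mathrm{diag}(2/m,1-2/m,\dots,1-2/m)$. ∎

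*Proof of Theorem 1.* Let $\kappa>1$. The function $\tilde h=h-\frac12\|\cdot\|^2$ is convex, $(\kappa-1)$-smooth and minimized at $0$. By [11, Theorem 2.1.5],

$$\tilde h(0)-\tilde h(x)+\langle\nabla\tilde h(x),x\rangle\ge\frac{\|\nabla\tilde h(x)\|^2}{2(\kappa-1)}.$$

Put $m=\langle g,x\rangle/\|x\|^2\ge1$. Since $\|\nabla\tilde h(x)\|\ge(m-1)\|x\|$, this gives

$$\Delta(x)\le\beta(m)\langle g,x\rangle. \tag{3}$$

Consequently,

$$
\|T(x)\|^2=\|x\|^2-\eta\big(2\langle g,x\rangle-h(x)\big)\le\|x\|^2-\eta\Big[\big(1+\tfrac2{\sqrt\kappa}\big)\Delta(x)-h^\star\Big]. \tag{4}
$$

If the bracket is nonpositive at some $x_t$ with $t\le n$, the bound holds. Otherwise, sum (4) over $t$ and use $\eta\ge1/(2L)$. Tightness follows from Lemma 2 with $m=\sqrt\kappa$.

For $\kappa=1$, the bound follows by taking a limit, and the cycle $\pm e_1/\sqrt3$ of $T_q$ has gap $1/3$. ∎

By (4), $\|T(x)\|\le\|x\|$ when $\Delta(x)\ge h^\star$. Also, $T$ is bounded on $\{\delta\le\Delta\le h^\star\}$ for each $\delta>0$. Hence *an orbit with positive gap stays in a compact subset of $\mathbb R^d\setminus\{0\}$*.

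### 4.2 Random Initialization

To show that such orbits are rare, we look for a metric in which $T$ expands.

**Definition 2.** Fix a positive weight function $\nu$ and a number $\lambda>1$. A map $F$ *stretches* $v\ne0$ at $x$ if $a^2\ge\lambda A>0$, where

$$
a=\frac{\nu(F(x))}{\nu(x)}\frac{\|DF(x)v\|}{\|v\|},\qquad A=\frac{\nu(F(x))}{\nu(x)}\|DF(x)\|.
$$

Since $a\le A$, this implies $a\ge\lambda$. In one dimension it is equivalent to $a\ge\lambda$. The next lemma is proved in Appendix A.

**Lemma 3.** *Let $T$ be any map that is $C^2$ near a compact set $K\subset\mathbb R^d\setminus\{0\}$, and let $\nu$ be positive and continuous on $K$. Along an orbit, set $v_1=x_1$ and $v_{t+1}=DT(x_t)v_t$. Suppose there is $\lambda>1$ such that, whenever $x_1,\dots,x_{t+1}\in K$,*

- *$T$ stretches $v_t$ at $x_t$;*
- *the lines spanned by $v_{t+1}$ and $x_{t+1}$ form an angle of at most $\pi/6$.*

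*Then, for each compact $K'\subset\operatorname{int}K$, the points whose orbit stays in $K'$ form a null set.*

**Theorem 2 (Phase transition in one dimension).**

$$
N_1(\kappa)=\begin{cases}
0,&1\le\kappa\le2,\\[2pt]
\dfrac{3\kappa-4}{5\kappa-4},&2<\kappa<4,\\[8pt]
\dfrac{\sqrt\kappa}{\sqrt\kappa+2},&\kappa\ge4.
\end{cases}
$$

So for $\kappa\le2$ the best iterate converges almost surely with *any* underestimate of $f^\star$. Just above $2$, the neighbourhood jumps to $h^\star/3$.

*Proof.* Let $\kappa\le2$. The tangent line of $h$ at $x$ vanishes at $T(x)$, so Taylor's formula gives

$$
h(T(x))=\frac{J(x)}2\,\frac{h(x)^2}{h'(x)^2},\qquad J(x)=2\int_0^1(1-s)\,h''\big(x+s(T(x)-x)\big)\,ds\in[1,\kappa].
$$

Since $T'=hh''/h'^2$, the stretch factor for the weight $\nu=1/h$ is

$$a=\frac{h(x)\,T'(x)}{h(T(x))}=\frac{2h''(x)}{J(x)}\ge1 . \tag{5}$$

Equality would require both $h''(x)=1$ and $h''\equiv2$ between $x$ and $T(x)$, contradicting continuity. So on each compact $K\subset\mathbb R\setminus\{0\}$, (5) is at least some $\lambda>1$. Applying Lemma 3 to an exhausting sequence of compact sets shows that the orbits with positive gap form a null set.

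For $\kappa>2$, the lower bounds follow from Lemma 2 with $m\downarrow\max\{2,\sqrt\kappa\}$. For $\kappa\ge4$, the upper bound is Theorem 1. The upper bound for $2<\kappa<4$ needs a different weight and is proved in Appendix B.1. ∎

**Remark 1.** Multiply the stepsize by $\gamma\in(0,1]$. Then (5) becomes

$$a=\frac{1-\gamma+\gamma\eta h''}{1-\gamma+\gamma^2\eta J/2},$$

and the same proof applies when $\gamma\kappa\le2$. If $\gamma\kappa>2$, take $2/\gamma<m<\kappa$ in Lemma 2 and shift $h$ so that $h(1)=2m/\gamma$. The derivative at both points of the cycle is then $1-\gamma+2/m<1$. Hence the best iterate converges almost surely on all of $\mathcal H_1(\kappa)$ *if and only if $\gamma\le2/\kappa$*.

In higher dimensions the iterates can pass beside the minimizer, and the threshold drops from $2$ to $1$. A random start still helps: $N_d(\kappa)\to0$ as $\kappa\to1$, whereas $W_d(\kappa)\ge1/3$.

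**Theorem 3 (Higher dimensions).** *There are absolute constants $C_1,C_2>0$ such that, for all $d\ge2$ and $\kappa\ge1$,*

$$C_1\min\{1,(\kappa-1)^2\}\le N_d(\kappa)\le C_2\min\{1,(\kappa-1)^2\}.$$

*Moreover, $N_1(\kappa)\le N_d(\kappa)\le W_d(\kappa)$, with equality for $\kappa\ge4$.*

The last sentence follows from Lemma 2 and Theorems 1 and 2. The two bounds are proved in Appendices B.2 and B.3.

## 5 An Unstable Minimizer Can Attract Almost Every Point

We now turn to the last iterate, without the $C^3$ assumption. Call $c<f^\star$ *exceptional* if (1), with $h=f-c$, converges to $x^\star$ from a set of positive measure.

**Theorem 4 (Exceptional levels are countable).** *A smooth strongly convex function has at most countably many exceptional levels. It has none if $d=1$ or if it is real-analytic.*

*Proof.* We have $\|T(x)-x\|\ge h^\star/\|g\|\to\infty$ as $x\to0$ with $x\ne0$. So an orbit converges to $0$ only by hitting it.

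The map $T$ is locally Lipschitz away from $0$. By the area formula [3], $\int_{T^{-1}(Z)}|\det DT|=0$ for every Borel null set $Z$. If $\det DT\ne0$ almost everywhere, then $T$ has the Lusin property and $\bigcup_nT^{-n}(\{0\})$ is null. Hence $c$ can be exceptional only if

$$Z_c=\{x:\det(P-\eta\nabla^2f(x))=0\},\qquad \eta=\frac{f(x)-c}{\|g\|^2},$$

has positive measure.

For almost every $x$, the Hessian exists and is positive definite. The determinant is then a polynomial of degree $d$ in $c$, so $x$ lies in at most $d$ of the sets $Z_c$. Therefore $\sum_c\mathrm{vol}(Z_c\cap B)\le d\,\mathrm{vol}(B)$ for every ball $B$, and only countably many $Z_c$ have positive measure.

If $d=1$, then $P=0$ and $Z_c$ is empty. If $d\ge2$ and $f$ is analytic, the determinant is analytic on the connected set $\mathbb R^d\setminus\{0\}$. It is nonzero near $0$, where $\eta\to\infty$, so $Z_c$ is null. ∎

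The exceptions cannot be removed from this statement.

**Theorem 5 (Almost sure finite termination).** *For every $d\ge2$ there is a $2$-smooth strongly convex function $h$, equal to $q$ outside $\{0.1<\|x\|<0.9\}$, such that (1) reaches $x^\star=0$ in finitely many steps from almost every $x_1$. Here $h^\star=1/2$, and $h$ can be taken arbitrarily $C^1$-close to $q$.*

The proof is in Appendix C, and its idea is as follows. By Lemma 1, if $h$ is an upper envelope of cones, then $T(x)$ is the apex of the cone touching $h$ at $x$. We give the slope of the cones, as a function of their apex, a concave kink along part of the unit sphere. An open set is then mapped into that sphere, which $T_q$ maps to $0$. The remaining dynamics is expanding and brings almost every orbit into this open set.

**Remark 2.** A single function can have infinitely many exceptional levels. With $h$ from Theorem 5, let

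$$f(x)=\tfrac12\|x\|^2+\textstyle\sum_{j\in\mathbb Z}100^j\,(h-q)(10^{-j}x).$$

The summands have disjoint supports, so $f$ satisfies the same curvature bounds as $h$. For $c=-100^j/2$, a rescaled copy of the open set above reaches $0$ in two steps.

## 6 Discussion and Limitations

A random start removes the best-iterate neighbourhood for well-conditioned one-dimensional problems, and shrinks it for nearly isotropic ones. Once $\kappa\ge4$, it does not improve the worst case at all. So the neighbourhood studied in [12] is unavoidable on open sets of initializations. On the other hand, instability of the minimizer does not by itself imply non-convergence.

Several points remain open. We do not know the exact value of $N_d(\kappa)$ for $d\ge2$ and $1<\kappa<4$. The almost-sure bounds in Theorems 2 and 3 use third derivatives and give no rate. The function in Theorem 5 is not shown to be $C^2$, and we do not control its condition number. By Theorem 4, its behaviour is also destroyed by a generic change of level, so it does not yield a practical method. Finally, we do not treat clipped or stochastic stepsizes.

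## References

[1] H. H. Bauschke, C. Wang, X. Wang, J. Xu. On subgradient projectors. arXiv:1403.7135, 2014.

[2] W. de Melo, S. van Strien. *One-Dimensional Dynamics*. Springer, 1993.

[3] L. C. Evans, R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[4] M. J. Golin, K. J. Supowit. Newton's method for quadratics, and nested intervals. *Complex Systems* 8:161–180, 1994.

[5] E. Hazan, S. Kakade. Revisiting the Polyak step size. arXiv:1905.00313, 2019.

[6] C. He, W. Gao, B. Jiang, M. Udell, S. Zhang. New results on the Polyak stepsize: tight convergence analysis and universal function classes. arXiv:2512.06231, 2025.

[7] M. Hurley. Attracting orbits in Newton's method. *Trans. Amer. Math. Soc.* 297:143–158, 1986.

[8] L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* 26, 2016.

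[9] N. Loizou, S. Vaswani, I. Laradji, S. Lacoste-Julien. Stochastic Polyak step-size for SGD: an adaptive learning rate for fast convergence. AISTATS, 2021.

[10] A.-A. Mușat, N. Boumal. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782, 2026.

[11] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[12] F. Orabona, R. D'Orazio. New perspectives on the Polyak stepsize: surrogate functions and negative results. NeurIPS, 2025. arXiv:2505.20219.

[13] A. Orvieto, S. Lacoste-Julien, N. Loizou. Dynamics of SGD with stochastic Polyak stepsizes: truly adaptive variants and convergence to exact solution. NeurIPS, 2022.

[14] B. T. Polyak. Minimization of unsmooth functionals. *USSR Comput. Math. Math. Phys.* 9, 1969.

[15] X.-J. Wang. On the design of a reflector antenna II. *Calc. Var. Partial Differential Equations* 20, 2004.

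## A Bounded Distortion

**Lemma 4.** *Let $z_1$ be an affinely parametrized segment and $z_{t+1}=F_t\circ z_t$ for $t<n$. Suppose that, along these curves, each $F_t$ is $C^2$ and stretches $z_t'$, and that $\|D^2F_t\|$, $\nu$ and $1/\nu$ are bounded. Then, for all parameters $s,s'$,*

$$\|z_n'(s)\|\le\|z_n'(s')\|\exp\big(C\operatorname{length}(z_n)\big),$$

*where $C$ depends only on $\lambda$ and those bounds.*

*Proof.* Put $Q_t=\|z_t''\|/(\nu(z_t)\|z_t'\|^2)$, so that $Q_1=0$. From $z_{t+1}''=DF_t\,z_t''+D^2F_t(z_t',z_t')$ we get

$$Q_{t+1}\le\frac A{a^2}Q_t+C'\le\frac{Q_t}\lambda+C'.$$

So $Q_t$ is bounded, and $\big|\frac d{ds}\log\|z_n'\|\big|\le\|z_n''\|/\|z_n'\|\le C\|z_n'\|$. Integrating gives the claim. ∎

*Proof of Lemma 3.* Let $\Lambda$ be the closed set of points whose orbit stays in $K'$. By polar coordinates, it suffices to show that $\Lambda$ meets each ray in a null set.

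Fix a unit vector $e$ and a point $s_0e\in\Lambda$. Let $z_t(s)=T^{t-1}(se)$, so that $z_t'=v_t/s$. Let $I_n=[s_0,s_n]$ be the maximal interval on which $z_1,\dots,z_n$ stay in $K$.

For $t\le n$, the angle condition gives $\big|\frac d{ds}\|z_t\|\big|\ge\frac12\|z_t'\|>0$ on $I_n$. So $\|z_t\|$ is monotone, and $z_t(I_n)$ has length at most $2\max_K\|x\|$. Since the speeds grow exponentially with $t$, it follows that $|I_n|\to0$. By Lemma 4, the speed of each $z_t$ varies on $I_n$ by a factor bounded independently of $t$ and $n$.

By maximality, $z_t(s_n)\in\partial K$ for some $t\le n$, while $z_t(s_0)\in K'$. So $z_t(I_n)$ ends with an arc of length $\operatorname{dist}(K',\partial K)$ lying outside $K'$. This arc corresponds to a fraction of $I_n$ bounded below independently of $n$. Thus $s_0$ is not a density point of $\{s:se\in\Lambda\}$. A set without density points is null, by the Lebesgue density theorem. ∎

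## B Proofs for Section 4

### B.1 Upper Bound in Theorem 2 for $2<\kappa<4$

Take $h^\star=1$, $N=(3\kappa-4)/(5\kappa-4)$ and $U=\{\Delta>N\}$. We have $\kappa\le8N$, because $8(3\kappa-4)-\kappa(5\kappa-4)=(5\kappa-8)(4-\kappa)\ge0$.

**Orbits in $U$ eventually alternate in sign.** Let $D(x)=xh'(x)-\Delta(x)=\int_0^xsh''(s)\,ds$. Then

$$
T(x)=\frac{D(x)-1}{h'(x)},\qquad 0\le D(x)\le\min\Big\{\frac{\kappa x^2}2,\frac{h'(x)^2}2\Big\},\qquad h'(x)^2\ge2\Delta(x).
$$

An orbit in $U$ that never changes sign would converge monotonically to a nonzero fixed point, and there is none. So suppose that $x$, $y=T(x)$ and $z=T(y)$ lie in $U$, with $xy<0$. Then $D(x)<1$, so $y^2\le1/h'(x)^2<1/(2N)$ and $D(y)<\kappa/(4N)\le2$. If $yz>0$, then also $D(y)>1$, and

$$\Delta(z)\le\frac\kappa2z^2\le\frac\kappa2\cdot\frac{(D(y)-1)^2}{2D(y)}<\frac\kappa8\le N,$$

a contradiction. So every sign change is followed by another.

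**Sign changes in $U$ are expanding.** Let $V=\{x\in U:xT(x)<0\}$, an open set. For $x\in V$, put $v=-T(x)/x>0$ and $m=h'(x)/x$. Using $h<(1+1/N)\Delta$, inequality (3), and $1/m\ge1-m/4$, we obtain

$$
1+v=\frac{h(x)}{xh'(x)}<\frac{8(\kappa-1)}{3\kappa-4}\,\beta(m)\le\frac{4\kappa-(4-\kappa)m}{3\kappa-4}.
$$

With $b=\kappa/(4-\kappa)>1$, this rearranges to

$$m<2-(2b-1)(v-1)\le(1+v)v^{-b}.$$

The last step compares the convex function $v^{-b}+v^{1-b}$ with its tangent at $1$. Hence $T'(x)=(1+v)h''(x)/m>v^b$. In other words, the stretch factor for the weight $\nu(x)=|x|^{-b}$ exceeds one on $V$.

**Conclusion.** An orbit with gap greater than $N$ has a tail in one of the compact sets

$$K_j'=\{x:\ |x|\le j,\ \Delta(x)\ge N+1/j,\ xT(x)\le-1/j\}\subset V,\qquad j\in\mathbb N.$$

Apply Lemma 3 on a compact neighbourhood of $K'_j$ in $V$. The starting points of these tails form a null set. Since $T'>0$, the iterated preimages of that set are null too. ∎

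### B.2 Upper Bound in Theorem 3

Take $h^\star=1/2$ and $\kappa=1+\varepsilon$. Since $N_d$ is monotone, we may assume $\varepsilon>0$. Let $\rho=M\varepsilon$, where $M$ is a large absolute constant. If $\rho>1$, then $N_d\le1\le M^2\varepsilon^2$ by Theorem 1. So assume $\rho\le1$, which makes $\varepsilon\le1/M$ small.

We show that almost every orbit enters $\{\|x\|<\rho\}$. This gives a gap of at most $\kappa\rho^2\le2M^2\varepsilon^2$. All constants in $O(\cdot)$ are absolute and independent of $M$.

**One step.** Write

$$r=\|x\|,\quad e=\frac xr,\quad r_+=\|T(x)\|,\quad \ell=\frac{1+r^2}{2r},\quad \sigma=\frac{r^2-1}{r^2+1},$$

and note that $\ell^2(1-\sigma^2)=1$. We have $\|g-x\|\le\varepsilon r$ and $q\le h\le(1+\varepsilon)q$. Hence $u=e+O(\varepsilon)$ and $\eta=(\ell/r)(1+O(\varepsilon))$. By (1) and (2),

$$
T(x)=\ell\big(\sigma e+O(\varepsilon)\big),\qquad DT(x)=\frac\ell r\Big(ee^\top+\sigma(I-ee^\top)+O(\varepsilon)\Big). \tag{6}
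$$

In particular, $1+r_+^2=\ell^2(1+O(\varepsilon))$. We deduce:

- (a) $r_+\le0.6\,r$ if $r\ge1$, and $r_+\le2/r$ if $r\le1$.
- (b) $|\sigma|=r_+/\sqrt{1+r_+^2}+O(\varepsilon)$, so $|\sigma|\le0.72$ if $r_+\le1$.
- (c) The lines spanned by $x$ and $T(x)$ form an angle $O(\varepsilon(1+1/r_+))$.
- (d) For $\nu=1/(1+\|x\|^2)$, we have $\frac\ell r\cdot\frac{\nu(T(x))}{\nu(x)}=2+O(\varepsilon)$.

**The hypotheses of Lemma 3.** Let $K=\{\rho/2\le\|x\|\le3/\rho\}$. For an orbit segment in $K$, let $\theta_t$ be the angle between the lines spanned by $v_t$ and $x_t$, so that $\theta_1=0$. While $\theta_t\le\pi/6$, (6) and (c) give

$$\theta_{t+1}\le\arctan(|\sigma|\tan\theta_t)+O\big(\varepsilon(1+1/\|x_{t+1}\|)\big).$$

Using (b) and $\tan\theta\le1.11\,\theta$ on $[0,\pi/6]$, we get

$$
\theta_{t+1}\le\begin{cases}0.8\,\theta_t+O(1/M),&\|x_{t+1}\|\le1,\\ \theta_t+O(\varepsilon),&\|x_{t+1}\|>1.\end{cases}
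$$

By (a), the second case occurs at most $O(\log(3/\rho))$ times in a row. Such a run adds $O(\varepsilon\log(3/\rho))=O(1/M)$ to the angle. By induction, $\theta_t=O(1/M)\le\pi/6$ throughout, if $M$ is large enough.

Now (6) and (d) give $a\ge\sqrt3-O(\varepsilon)\ge1.7$ and $A\le2.1$. So $T$ stretches $v_t$ with $\lambda=1.3$.

**Conclusion.** By Lemma 3, the orbits staying in $K'=\{\rho\le\|x\|\le2/\rho\}$ start in a null set. By (a), an orbit that avoids $\{\|x\|<\rho\}$ spends finitely many initial steps in $\{\|x\|>2/\rho\}$ and then stays in $K'$. On $\{\|x\|>2/\rho\}$ we have $\sigma\ge3/5$, so $T$ is a local diffeomorphism there by (6). Hence these orbits also start in a null set. ∎

### B.3 Lower Bound in Theorem 3

Let $\rho=\tan(\pi/2^k)$ with $k\ge4$. Define

$$g_1=e_1+\rho e_2,\qquad g_2=e_2+\rho e_1,\qquad u_i=g_i/\|g_i\|,\qquad R_i=I-2u_iu_i^\top,$$

and set $w_1=R_1e_1$ and $w_2=e_2$. For $i=1,2$ we prescribe

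$$h(e_i)=1+\rho^2,\qquad\nabla h(e_i)=g_i,\qquad\nabla^2h(e_i)=I-u_iu_i^\top+w_iw_i^\top.$$

These data differ from those of $q$ by $O(\rho)$. To realize them, add to $q$ the two quadratic polynomials with the required differences. Multiply each by a fixed radial cutoff that equals one near $e_i$ and is supported within distance $1/2$ of it.

Then $\|\nabla^2h-I\|=O(\rho)$, uniformly in $d$, and $h=q$ near $0$. For $\rho$ below an absolute constant, $h\in\mathcal H_d(1+O(\rho))$, with $x^\star=0$ and $h^\star=1/2$.

At $e_1$ and $e_2$ we have $\eta=1$. The orbit of $e_1$ is therefore

$$e_1\mapsto-\rho e_2\mapsto\cot(\pi/2^{k-1})e_2\mapsto\dots\mapsto\cot(\pi/8)e_2\mapsto e_2,$$

where the intermediate points lie outside the supports of the cutoffs. In the same way, $e_2$ returns to $e_1$. This cycle has gap $\rho^2$.

By (2), $DT(e_i)=-R_iw_iw_i^\top$. So the range of $DT(e_1)$ is $\mathbb Re_1$. The derivatives at the intermediate points are diagonal and preserve this line. Finally, $DT(e_2)e_1=0$. Thus the return map has zero derivative and the cycle is attracting.

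Consecutive values of $\rho$ differ by a factor of at most $3$. So we can choose $\rho$ comparable to $\min\{1,\kappa-1\}$ with $h\in\mathcal H_d(\kappa)$. ∎

## C Proof of Theorem 5

Let $S$ be the unit sphere and $\Omega=\{0.1\le\|x\|\le0.9\}$.

**Step 1: $q$ is an envelope of cones.** Put $\zeta(y)=\sqrt{1+\|y\|^2}-\|y\|$. We claim that, for $x\in\Omega$,

$$q(x)=\max_y\ \zeta(y)\|x-y\|,$$

with a unique, nondegenerate maximizer $y=T_q(x)$.

Let $r=\|x\|$. Among points with $\|y\|=\tau$, the best one is opposite to $x$. The logarithm of its value has derivative $1/(r+\tau)-1/\sqrt{1+\tau^2}$ in $\tau$. This changes sign once, at $\tau=(1-r^2)/(2r)$, where $\zeta=r$ and the value is $q(x)$.

With $\ell=r+\tau$, the Hessian of the logarithm at this point has radial eigenvalue $-r/\ell^3$ and tangential eigenvalues $-r/(\tau\ell^2)$. This proves the claim. Also, as $\|y\|\to\infty$, the value tends to $1/2<\min_\Omega q$, uniformly on $\Omega$.

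**Step 2: the perturbation.** Choose $C^\infty$ functions $\omega$ and $w\ge0$, compactly supported in $\{1/2<\|y\|<2\}$, such that:

- $\omega(y)=y^{(1)}/(2+y^{(2)})$ on $S$;
- $w=1$ on $S\cap\{y^{(2)}\ge-1/4\}$, and $\operatorname{supp}w\subset\{y^{(2)}\ge-1/3\}$.

At a critical point of $\omega|_S$, the vector $(2+y^{(2)},-y^{(1)},0,\dots,0)$ is parallel to $y$, which forces $y^{(2)}=-1/2$. So *$\omega|_S$ has no critical point in $\operatorname{supp}w$*.

For $s\in[0,1]$, $x\in\Omega$ and small $\varepsilon>0$, define

$$
\Phi_s(x,y)=\log\big(\zeta(y)\|x-y\|\big)+\varepsilon\omega(y)+\varepsilon s\,w(y)(\|y\|-1),\qquad h_s(x)=\exp\max_y\Phi_s(x,y).
$$

By Step 1 and compactness, $\Phi_s(x,\cdot)$ is strongly concave on a small ball of fixed radius about $T_q(x)$, and its global maximum is attained only inside that ball. Call the maximizer $Y_s(x)$. By the implicit function theorem, it is $C^\infty$ in $(s,x)$. Moreover, $Y_s\to T_q$ and $h_s\to q$ in $C^2(\Omega)$ as $\varepsilon\to0$, uniformly in $s$.

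Near $\partial\Omega$ the ball misses the supports of $\omega$ and $w$, so $Y_s=T_q$ and $h_s=q$ there. Extend $Y_s$ and $h_s$ outside $\Omega$ by these formulas. For small $\varepsilon$ we have $\frac12I\preceq\nabla^2h_s\preceq2I$. Finally, set

$$h=\min_{s\in[0,1]}h_s.$$

**Step 3: the map $T$.** Let $x\in\operatorname{int}\Omega$. Call $s$ *active* at $x$ if $y=Y_s(x)$ satisfies one of the following:

- $s=0$ and $\|y\|\ge1$;
- $s=1$ and $\|y\|\le1$;
- $\|y\|=1$.

An active $s$ exists by the intermediate value theorem. Since $w\ge0$, it satisfies $\Phi_s(\cdot,y)\le\Phi_{s'}(\cdot,y)$ for all $s'\in[0,1]$. Therefore

$$e^{\Phi_s(\cdot,y)}\le h\le h_s\quad\text{on }\Omega,\ \text{with equality at }x. \tag{7}$$

The left side is a cone with apex $y$. So $h$ is differentiable at $x$, with $\nabla h(x)=\nabla h_s(x)$, and $T(x)=y$ by Lemma 1. In particular, $h\to q$ in $C^1$ as $\varepsilon\to0$, and for all $x\ne0$,

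$$
\begin{aligned}
T(x)&=Y_0(x)&&\text{if }\|Y_0(x)\|\ge1,\\
T(x)&=Y_1(x)&&\text{if }\|Y_1(x)\|\le1,\\
T(x)&\in S&&\text{otherwise.}
\end{aligned} \tag{8}
$$

Also, $T(S)=\{0\}$, because $h=q$ near $S$.

**Step 4: smoothness and strong convexity.** By (7), the continuous function $h$ has a touching local affine minorant at every point, so it is convex. It also has a touching $2$-smooth global majorant $h_s$ at every point, so it is $2$-smooth. Thus $\nabla h$ is Lipschitz, and it remains to bound $\nabla^2h$ from below almost everywhere.

On $\{h=h_0\}$ the gradients of $h$ and $h_0$ agree, so their Hessians agree almost everywhere. The same holds on $\{h=h_1\}$.

Let $x$ lie in neither set, with $\nabla h$ differentiable at $x$. Then $y=T(x)\in S$. Moreover, $y\in\operatorname{supp}w$. Otherwise $y$ would be a critical point of $\Phi_0(x,\cdot)$ in the ball of Step 2, so $y=Y_0(x)$ and $s=0$ would be active.

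The function $G(x',y')=\log h(x')-\Phi_0(x',y')$ is nonnegative on $\Omega\times S$ and vanishes at $(x,y)$. Let $\Pi=I-yy^\top$ and $\ell=\|x-y\|\in[0.1,2]$. Then $u=(x-y)/\ell$ and $\eta=\ell^2/h(x)$. The first-order condition on $S$ is

$$\Pi u=\varepsilon\ell\,\Pi\nabla\omega(y).$$

So $\|\Pi u\|$ is bounded below by a positive constant independent of $x$.

For the second-order condition, note that $\nabla^2\log h=(\eta\nabla^2h-uu^\top)/\ell^2$, and that the Hessian of $\log\|\cdot\|$ at $x-y$ is $R/\ell^2$. Move $x'$ along a line with velocity $v$, and $y'$ along a great circle with velocity $\xi\perp y$. This gives

$$v^\top(\eta\nabla^2h-P)v+2\xi^\top Rv+C\|\xi\|^2\ge0,$$

with $C>0$ independent of $x$. Choosing $\xi=-\Pi Rv/C$ yields

$$\eta\,v^\top\nabla^2h\,v\ge\|Pv\|^2+\|\Pi Rv\|^2/C.$$

Since $Rv=Pv-\langle u,v\rangle u$, we have $|\langle u,v\rangle|\,\|\Pi u\|\le\|Pv\|+\|\Pi Rv\|$. So the right side above is at least a fixed positive multiple of $\|v\|^2$. As $\eta$ is bounded on $\Omega$, $h$ is strongly convex.

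**Step 5: images of rays.** Use the coordinates $p=\frac4\pi\arctan\|x\|\in(0,2)$ and $e=x/\|x\|$, viewed in $\mathbb R^{1+d}$. Then $S=\{p=1\}$, and

$$T_q(p,e)=\begin{cases}(2-2p,-e),&p<1,\\(2p-2,e),&p>1.\end{cases}$$

The maps $Y_0$ and $Y_1$ differ from $T_q$ by terms that are compactly supported in $\{0<p<1\}$ and tend to zero in $C^2$. We extend these terms off the sphere so that they do not depend on $\|e\|$.

Call a $C^2$ curve *flat* if $p'\ne0$ and $\|e'\|\le|p'|/100$. For small $\varepsilon$, on either side of $S$, each of $Y_0$ and $Y_1$:

- maps flat curves to flat curves and multiplies their speed by at least $1.9$;
- has derivative of norm at most $2.1$, and bounded second derivative;
- differs from $T_q$ by at most $0.01$.

Fix such an $\varepsilon$. Call a flat curve *inner* if $p$ ranges over $(0,1)$, and *outer* if $p$ ranges over $(1,2)$. Both kinds have length at most $2$.

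The image under $T$ of an outer curve consists of an inner curve, a point of $S$, and an outer curve.

On an inner curve, the $p$-coordinate of each $Y_i$ decreases from $2$ to $0$, crossing $1$ at a unique value $p=p_i$. We have $p_0\le p_1$, since otherwise (8) would give a point with both $\|T(x)\|>1$ and $\|T(x)\|<1$. By (8), $T$ maps

- the part $p<p_0$ onto an outer curve, through $Y_0$;
- the part $p_0\le p\le p_1$ into $S$;
- the part $p>p_1$ onto an inner curve, through $Y_1$.

So every inner or outer curve has one inner and one outer *child*, and its remaining points land on $S$.

**Step 6: a fixed fraction lands on $S$.** Call an inner curve *good* if the point $y$ where its $Y_0$-image crosses $S$ has $y^{(2)}\ge-1/4$. Consider the compact set

$$X=\{x\in\Omega:\ Y_0(x)\in S,\ Y_0(x)^{(2)}\ge-1/4\}.$$

On $X$ we have $\|Y_1\|>1$. Otherwise (8) would give $Y_1(x)=Y_0(x)=y$, although the $y$-gradients of $\Phi_1$ and $\Phi_0$ there differ by $\varepsilon y\ne0$. By compactness and the derivative bound, there is $\delta>0$ such that $p_1-p_0\ge\delta$ on every good curve.

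If an inner curve is not good, its inner child is. Indeed, $e$ varies by at most $0.01$ along the curve, and $Y_0,Y_1$ reverse $e$ up to an error of $0.01$. So the crossing point of the child is within $0.05$ of $-y$.

Thus every inner or outer curve is good or has a good descendant within two generations. It therefore contains an arc of length at least $\delta/2.1^2$ that lands on $S$ within three steps.

**Step 7: conclusion.** Start from the inner or outer part of any ray, parametrized by $p$. The points that have not met $S$ after $n$ steps form $2^n$ intervals. Each is mapped by $T^n$ onto an inner or outer curve, through a fixed composition of the maps $Y_0$ and $Y_1$.

Lemma 4 applies with $\nu=1$, because $1.9^2>2.1$. So the speed of $T^n$ varies on each interval by a factor bounded independently of $n$. By Step 6, a fixed fraction of each interval meets $S$ in the next three steps. The surviving measure therefore decays geometrically.

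Hence almost every point of every ray reaches $S$, and one step later it reaches $0$. Integrating over the rays proves the theorem. ∎
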